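# Online Learning Over Multitask Networks With Drifting Sparse Supports: A Kraft Inequality and a Minimum Spanning Tree Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jointly sparse multitask networks assume that all nodes share one support. In applications, neighboring supports are only close, since taps shift, appear and vanish. This work determines what any such relation is worth. We assume white Gaussian regressors, Gaussian noise, and blocks whose length exceeds a multiple of $s\log(eL/s)$, up to a factor logarithmic in the signal-to-noise ratio. Here $s$ is the sparsity and $L$ is the filter length. We first prove that the worst-case errors of every estimator satisfy a Kraft inequality, and that every code for the supports yields a matching estimator. Consequently, for an arbitrary family of support patterns, the normalized minimax error is twice the logarithm of its cardinality. This is asymptotically exact when the entropy per nonzero coefficient diverges, and it always holds within constant factors once the known-support error is added. We then consider supports that drift across links and over time, with tolerances that can be ranked in a common order. In the same sense, the steady-state minimax mean-square deviation is given by the weight of a minimum spanning tree. An online distributed algorithm attains it knowing only the ranking of the tolerances. In contrast, on a chain, a shift of one tap per link can remove the whole first-order cooperation gain of mixed-norm strategies.

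**Index Terms**

Multitask networks, joint sparsity, structured sparsity, tracking, minimax mean-square deviation, Kraft inequality, minimum spanning tree.

## I. Introduction

Adaptive networks estimate parameter vectors from streaming data by combining local updates with exchanges between neighbors [2]. In multitask networks each node has its own vector, and cooperation relies on a relation between these vectors. Proximity of their values is exploited in [3], [4]. A second relation is joint sparsity, where the values are unrelated and the supports coincide. In [5], the authors promote it with mixed-norm subgradient terms. In [1], Jin, Chen, Richard and Chen derive proximal diffusion LMS algorithms for the (reweighted) $\ell_{\infty,1}$-norm, give stability conditions, and bound the bias. Communication-efficient batch methods are studied in [6], [7].

Two questions are left open by [1]. The first is how much cooperation can gain at best. The second comes from the motivating application, channel identification with sensor arrays. Times of arrival at nearby sensors are close but not equal [1], [8], and small shifts accumulate until distant nodes share no tap. Some links are also more informative than others: the experiment in [1] has links of 3.75 m and of 50 m, and weighted connections are proposed there as future work. Algorithms for slowly changing supports appear in [8]–[10]. To our knowledge, the smallest achievable error has not been determined.

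Several statistical results bear on these questions. For a single unstructured $s$-sparse vector, the minimax error is asymptotically $2\sigma^2s\log(L/s)/n$. This was proved in [11] for the sequence model and in [12] for Gaussian regressors. For structured supports, upper bounds proportional to a code length are given in [13]–[15]. The sequence-model bound of [14] has the constant 4. Matching lower bounds have been proved model by model and up to constants, for instance for group sparsity [16], sparse groups [17] and partially shared values [18]. We are not aware of a lower bound showing that the code length is necessary for every family of supports.

The main contributions are as follows. All of them assume white Gaussian data and sufficiently long blocks (**A1** and **A2** below).

- We show that estimators and codes for support patterns are equivalent, with the sharp constant 2, up to a remainder proportional to the number of nonzero coefficients. This gives the minimax error for every family of patterns.
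- We show that, for drifting supports with ordered link tolerances, the minimax mean-square deviation (MSD) is governed by a minimum spanning tree.
- We derive an online distributed algorithm that attains this limit, and we show that algorithms which ignore the order of the taps, including those of [1], cannot attain it in general.

Our converse uses the sample-by-sample information argument of [19], together with a power allocation for successive decoding in the spirit of [20]. The new step is to set each amplitude from the conditional probability of its tap, which makes the argument work for any law on supports. The algorithm borrows from intensity filtering [21] and from Page's cumulative sum [22].

**Notation.** Boldface letters denote vectors and matrices, and $[\cdot]_m$ is the $m$-th entry. The symbols $\odot$ and $\oslash$ denote entrywise product and division. Minima and scalar functions act entrywise. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $\|\boldsymbol a\|_{L^p}=(\mathbb E\|\boldsymbol a\|^p)^{1/p}$. Logarithms are natural unless indicated. Entropy and mutual information are $H$ and $I$. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $C_\varepsilon$ denotes a quantity of the form $C\varepsilon^{-3}$. The values of $c$, $C$ and $C_\varepsilon$ may change between occurrences.

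## II. Problem Formulation

Consider $N$ nodes observed over $T$ blocks. We call $v=(k,t)$ a *site*, and write $M=NT$. At site $v$, node $k$ receives $n$ samples
$$d_{v,i}=\boldsymbol x_{v,i}^\top\boldsymbol w_v+z_{v,i},\qquad i=1,\dots,n. \tag{1}$$
The vector $\boldsymbol w_v\in\mathbb R^L$ vanishes outside a set $S_v$ of $s\ge1$ taps, and $\|\boldsymbol w_v\|\le A\sigma$ for some $A\ge1$. Its values are otherwise arbitrary and unrelated from site to site. We call $S=(S_v)_v$ the *support pattern*, and we set $\lambda=\log(L/s)$.

**A1** (*White Gaussian data*): The regressors $\boldsymbol x_{v,i}\sim\mathcal N(\boldsymbol 0,\boldsymbol I_L)$ and the noises $z_{v,i}\sim\mathcal N(0,\sigma^2)$ are all independent.

**A2** (*Block length*): With $0<\varepsilon\le1/10$, $J=1+\lceil\log A\rceil$ and $C_0$ large enough,
$$n\ge C_0\,\varepsilon^{-2}J\,\big(s\log(eL/s)+\log n\big).$$

Assumption **A2** allows $n\ll L$, and it involves neither $N$ nor $T$. For an estimator $(\hat{\boldsymbol w}_v)_v$, define the normalized worst-case error on pattern $S$ by
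$$R(S)\triangleq\frac n{\sigma^2}\sup_{\boldsymbol w\text{ with pattern }S}\ \mathbb E\sum_v\|\hat{\boldsymbol w}_v-\boldsymbol w_v\|^2. \tag{2}$$

We now describe drifting supports. Add to the network graph a vertex $0$, which stands for the past, and join it to each node $k$ by a *memory link* $(0,k)$. Call the result $\mathcal G^+$. Each link $e$ of $\mathcal G^+$ has a shift tolerance $\Delta_e\in\{0,\dots,L\}$ and a replacement tolerance $\rho_e\in\{0,\dots,s\}$. Two supports are *$e$-close* if some bijection between them moves all but at most $\rho_e$ taps by at most $\Delta_e$.

The family $\mathcal F_T$ consists of the patterns such that:

- $S_{k,t}$ and $S_{\ell,t}$ are $e$-close for every network link $e=(k,\ell)$ and every $t$;
- $S_{k,t-1}$ and $S_{k,t}$ are $e$-close for $e=(0,k)$ and every $t\ge2$.

The tolerance $(\Delta_e,\rho_e)=(0,0)$ gives the joint sparsity of [1], while $(L,s)$ imposes nothing. The worst-case network MSD of an estimator, and its minimax value, are
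$$\mathrm{MSD}_T\triangleq\frac{\sigma^2}{nNT}\max_{S\in\mathcal F_T}R(S),\qquad \mathrm{MSD}_T^\star\triangleq\inf\mathrm{MSD}_T .$$
The infimum includes centralized and noncausal estimators.

**A3** (*Ordered tolerances*): The links of $\mathcal G^+$ can be ranked so that $\Delta_e$ and $\rho_e$ are both nondecreasing.

This holds if both tolerances increase with a common measure of link length, and also if either one is the same on all links. Assumption **A3** is not used in Theorem 1.

Define the cost of a link and the minimum spanning tree weight by
$$c_e\triangleq\rho_e\lambda+(s-\rho_e)\min\{\log(2\Delta_e+1),\lambda\},\qquad W\triangleq\min_{\text{spanning trees of }\mathcal G^+}\ \sum_e c_e. \tag{3}$$
Let $\mathcal T$ be the tree produced by Kruskal's algorithm from the ranking in **A3**. It is a minimum spanning tree for every cost that is nondecreasing along the ranking, and in particular for $c_e$.

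## III. Spanning-Tree Multitask Algorithm

### A. Local step

Each node first forms a sparse pilot estimate by hard thresholding [23]. It then applies one debiasing step, as in [7], [24].

**Algorithm 1** Local step at site $v$

1) Set $\bar{\boldsymbol w}=\boldsymbol 0$ and $b=\lfloor\varepsilon n/J\rfloor$. Repeat the following $J$ times. Using the next $b$ samples, compute
$$\boldsymbol u=\bar{\boldsymbol w}+\frac1b\sum_i\boldsymbol x_{v,i}\big(d_{v,i}-\boldsymbol x_{v,i}^\top\bar{\boldsymbol w}\big), \tag{4}$$
and let $\bar{\boldsymbol w}$ retain the $s$ entries of $\boldsymbol u$ that are largest in magnitude.

2) Compute $\boldsymbol u$ as in (4) from the remaining $n_2=n-Jb$ samples, with $n_2$ in place of $b$. Let $\boldsymbol r$ be the vector of the corresponding residuals $d_{v,i}-\boldsymbol x_{v,i}^\top\bar{\boldsymbol w}$.

3) Output $\boldsymbol\psi_v=\boldsymbol u$ if $\|\boldsymbol r\|^2\le(1+\varepsilon)n_2\sigma^2$, and $\boldsymbol\psi_v=\bar{\boldsymbol w}$ otherwise.

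This step needs $O(L)$ memory and $O(L)$ operations per sample. Set $\nu^2=(1+\varepsilon)\sigma^2/n_2$ and $\boldsymbol\zeta_v=\boldsymbol\psi_v/\nu$.

### B. Cooperation step

Nodes exchange vectors in $[0,1]^L$ that indicate where taps are plausible. Define
$$g(x)\triangleq\tfrac12\varepsilon^{3/2}e^{(1-\varepsilon)x^2/2},\qquad [\boldsymbol K]_{mm'}\triangleq\frac{\varepsilon}{3\,(1+|m-m'|)^{1+\varepsilon}}, \tag{5}$$
$$F(\boldsymbol p)\triangleq\min\{1,\ \boldsymbol K\boldsymbol p+s/L\}. \tag{6}$$
The matrix $\boldsymbol K$ is symmetric, with row sums at most $(\varepsilon/3)(1+2/\varepsilon)\le1$. In (6), it accounts for shifts, while the term $s/L$ accounts for new taps.

Deleting vertex $0$ from $\mathcal T$ leaves a forest. We root each of its trees at the node that was joined to $0$.

**Algorithm 2** Spanning-tree multitask algorithm

Each root $k$ initializes $\boldsymbol p_k=\boldsymbol 0$. In every block, all nodes run Algorithm 1, and each root then sets $\boldsymbol p_k\leftarrow\mathrm{Visit}(k,F(\boldsymbol p_k))$.

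Procedure $\mathrm{Visit}(k,\boldsymbol\pi)$, at the current site $v=(k,t)$:

1) Set $\boldsymbol p=\min\{1,\boldsymbol\pi\odot g(\boldsymbol\zeta_v)\}$. Output $[\hat{\boldsymbol w}_v]_m=[\boldsymbol\psi_v]_m$ if $[\boldsymbol p]_m=1$, and $[\hat{\boldsymbol w}_v]_m=0$ otherwise.

2) For each child $\ell$ of $k$ in turn, send $\boldsymbol\pi'=F(\boldsymbol p)$, receive $\boldsymbol p'=\mathrm{Visit}(\ell,\boldsymbol\pi')$, and replace $\boldsymbol p$ by
$$\boldsymbol p^+=\min\Big\{1,\ \tfrac12\,\boldsymbol p\odot\big(1+\boldsymbol K(\boldsymbol p'\oslash\boldsymbol\pi')\big)\Big\}. \tag{7}$$

3) Return $\boldsymbol p$.

In each block, a link of the forest carries two vectors of length $L$. It requires $O(L\log L)$ operations, since $\boldsymbol K$ is Toeplitz. The tour is sequential and has at most $2(N-1)$ hops. The algorithm uses $s$, $\sigma$, $A$, $\varepsilon$ and the ranking of the links. It does not use the values of the tolerances.

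The mechanism is as follows. When a node discards a strong true tap, the energy of that tap still raises the corresponding entry of $\boldsymbol p$. Since this entry cannot exceed one, the total discarded energy is limited by the plausibility lost on the links. The division in (7) ensures that each link is charged its cost only once, although it is crossed twice.

## IV. Performance Analyses

### A. Arbitrary relations between supports

**Theorem 1.** *(Kraft inequality for estimation)* Assume **A1** and **A2**.

(a) Every estimator satisfies
$$\sum_{S}\exp\Big\{-\frac{1+7\varepsilon}{2}R(S)\Big\}\le e^{C_\varepsilon Ms}, \tag{8}$$
where the sum runs over all support patterns.

(b) For every probability law $Q$ on patterns, there is an estimator such that
$$R(S)\le2(1+7\varepsilon)\log\frac1{Q(S)}+C_\varepsilon Ms\qquad\text{for all }S. \tag{9}$$
Given any order of the sites, it can be chosen so that $\hat{\boldsymbol w}_v$ uses no data from sites after $v$.

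*Proof:* For (a), we choose amplitudes that make the pattern almost decodable from slightly more than $n$ samples, although $n$ samples cannot carry all of its entropy. The extra samples must then be informative, which forces a large error after $n$ samples. For (b), each tap is thresholded according to its predictive probability under $Q$. The complete proofs are in Appendices B and C. ■

**Corollary 1.** *(Minimax error of every family)* Assume **A1** and **A2**. Let $\mathcal F$ be any nonempty family of patterns, and let $R^\star(\mathcal F)=\inf\max_{S\in\mathcal F}R(S)$. Then
$$\max\Big\{\frac{Ms}{30},\ \frac{2\log|\mathcal F|}{1+7\varepsilon}-C_\varepsilon Ms\Big\}\le R^\star(\mathcal F)\le2(1+7\varepsilon)\log|\mathcal F|+C_\varepsilon Ms. \tag{10}$$

*Proof:* The upper bound is (9) with $Q$ uniform on $\mathcal F$. The second lower bound follows by restricting the sum in (8) to $\mathcal F$.

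For the first lower bound, fix $S$ and give its taps independent equiprobable values $\pm\sigma/\sqrt n$. Changing one sign changes the data law by Kullback–Leibler divergence 2. By the Bretagnolle–Huber inequality, each sign is estimated wrongly with probability at least $e^{-2}/4>1/30$. Each wrong sign costs at least $\sigma^2/n$. ■

*Remark 1:* With $\varepsilon=1/10$, (10) shows that $R^\star(\mathcal F)$ is within absolute constant factors of $Ms+\log|\mathcal F|$. Suppose further that $\log|\mathcal F|/(Ms)\to\infty$ and
$$\frac{n}{J\,(s\log(eL/s)+\log n)}\to\infty. \tag{11}$$
Letting $\varepsilon\to0$ slowly gives
$$R^\star(\mathcal F)=(2+o(1))\log|\mathcal F|.$$
No symmetry or separation of the patterns is required. For $M=1$ and unrestricted supports, this recovers the constant of [11], [12].

*Remark 2:* Theorem 1 also describes adaptation. Take $Q$ to be the average of the uniform laws on at most $e^{Ms}$ families. One estimator then satisfies the upper bound in (10) for all of them at once. The estimator of part (b) is not computationally efficient in general.

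### B. Drifting supports

Let $W_0=\sum_k(s\lambda-c_{(0,k)})$, so that $0\le W_0\le Ns\lambda$. This quantity bounds the extra cost of the first block, which has no past.

**Theorem 2.** *(Minimum spanning tree law)* Assume **A1**–**A3**. For every network and every $T\ge1$,
$$\mathrm{MSD}_T^\star\ \ge\ \frac{\sigma^2}{nN}\Big[\frac{2W}{1+7\varepsilon}-C_\varepsilon Ns\Big], \tag{12}$$
and Algorithm 2 achieves
$$\mathrm{MSD}_T\ \le\ \frac{\sigma^2}{nN}\Big[2(1+7\varepsilon)\Big(W+\frac{W_0}T\Big)+C_\varepsilon Ns\Big]. \tag{13}$$

*Proof:* The upper bound follows from a potential argument along the tour, given in Appendix D. The lower bound follows from Corollary 1 and a count of $\mathcal F_T$, given in Appendix E. ■

*Remark 3:* Suppose that $T\ge\lambda$ or $W_0=0$, so that $W_0/T\le Ns$. By Theorem 2 and the first bound in (10), $\mathrm{MSD}_T^\star$ is within absolute constant factors of $\sigma^2(Ns+W)/(nN)$. If moreover $W/(Ns)\to\infty$ and (11) holds, then
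$$\mathrm{MSD}_T^\star=(2+o(1))\,\frac{\sigma^2W}{nN}. \tag{14}$$
Algorithm 2 attains both statements, with $\varepsilon=1/10$ and with $\varepsilon\to0$ slowly, respectively. In the regime of (14), nothing is gained to first order from a fusion center, from future data, or from the links outside $\mathcal T$.

## V. Examples

In this section $T=1$ and all memory links have tolerance $(L,s)$, so that $W_0=0$. For $\lambda\to\infty$ and under (11), an isolated node has minimax MSD $(2+o(1))\sigma^2s\lambda/n$.

### A. Partial overlap

Suppose that the network is connected and that neighbors share at least $s-\rho$ taps. Then $W=s\lambda+(N-1)\rho\lambda$, whatever the topology. In the regime of (14), cooperation multiplies the MSD by
$$\frac1N+\Big(1-\frac1N\Big)\frac\rho s .$$

### B. Two sensor arrays

The underwater network of [1] consists of two chains of ten nodes, joined by ten longer links. If the long links have the larger tolerances, then $W=s\lambda+18c_{\rm short}+c_{\rm long}$. Algorithm 2 uses both chains and a single long link.

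### C. Comparison with mixed-norm algorithms

Call an estimator *order-blind* if applying one permutation to the entries of all regressors applies that same permutation to all estimates. Both algorithms of [1], initialized at zero, are order-blind for every choice of their parameters. So is any mixed-norm penalized least-squares estimator with a unique minimizer.

**Corollary 2.** Assume **A1**, **A2** and $L\ge2Ns$. Consider a chain with $(\Delta_e,\rho_e)=(1,0)$ on every network link. Every order-blind estimator has
$$\mathrm{MSD}_1\ge\frac{\sigma^2s}n\Big[\frac{2\lambda}{1+7\varepsilon}-C_\varepsilon\Big],$$
whereas Algorithm 2 has
$$\mathrm{MSD}_1\le\frac{\sigma^2s}n\Big[\frac{2(1+7\varepsilon)\lambda}{N}+C_\varepsilon\Big].$$

*Proof:* The pattern $S_k=\{(i-1)N+k:1\le i\le s\}$ belongs to $\mathcal F_1$, and its supports are pairwise disjoint. Its orbit under permutations of the taps has size
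$$\prod_{k=1}^N\binom{L-(k-1)s}{s}\ge\Big(\frac L{2s}\Big)^{Ns}.$$
For an order-blind estimator, $R$ is constant on this orbit by **A1**, and (8) gives the first claim. The second follows from (13), since $W\le s\lambda+Ns\log3$. ■

An order-blind strategy is therefore no better here, to first order, than noncooperation. The optimal strategy gains a factor of order $\min\{N,\lambda\}$.

## VI. Conclusion

For white Gaussian data and sufficiently long blocks, the worst-case value of prior knowledge about supports is measured by the entropy that it removes. For drifting supports with ordered tolerances, the remaining entropy is given by a minimum spanning tree, and an online tour of that tree attains the resulting MSD. The constant 2 is exact when the entropy per nonzero coefficient diverges. Otherwise our bounds match only within constant factors, which we have not optimized. Exact constants in that regime, colored inputs, and numerical evaluation are left for future work.

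## Appendix A: Analysis of the Local Step

**Lemma 1.** Assume **A1** and **A2**. Let $E_v$ be the union of $S_v$ and the support of the final pilot $\bar{\boldsymbol w}$, so that $|E_v|\le2s$.

(i) Condition on the pilot samples, on $\boldsymbol r$, and on the regressor entries indexed by $E_v$. This determines $E_v$ and the entries of $\boldsymbol\zeta_v$ in $E_v$. The other entries are then independent centered Gaussian variables with variance at most 1.

(ii) $\mathbb E\sum_{m\in E_v}[\boldsymbol\psi_v-\boldsymbol w_v]_m^2\le Cs\nu^2$.

*Proof:* Given the pilot, the columns outside $E_v$ of the final regressor matrix are independent of $\boldsymbol r$ and of the other columns. The corresponding entries of $\boldsymbol u$ are thus conditionally independent $\mathcal N(0,\|\boldsymbol r\|^2/n_2^2)$. The test in step 3 keeps them only if this variance is at most $\nu^2$, and sets them to zero otherwise. This proves (i).

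For (ii), consider one update (4). Put $\tilde{\boldsymbol w}=\boldsymbol w_v-\bar{\boldsymbol w}$ and $a^2=\sigma^2+\|\tilde{\boldsymbol w}\|^2$. Given its residual $r_i\sim\mathcal N(0,a^2)$, a regressor is Gaussian with mean $\tilde{\boldsymbol w}r_i/a^2$ and covariance $\boldsymbol\Sigma=\boldsymbol I-\tilde{\boldsymbol w}\tilde{\boldsymbol w}^\top/a^2$. Hence, given $\bar{\boldsymbol w}$,
$$\boldsymbol u-\boldsymbol w_v\ \overset{d}{=}\ (\xi-1)\tilde{\boldsymbol w}+a\sqrt{\xi/b}\;\boldsymbol\Sigma^{1/2}\boldsymbol g, \tag{15}$$
where $\xi\sim\chi_b^2/b$ and $\boldsymbol g\sim\mathcal N(\boldsymbol 0,\boldsymbol I)$ are independent.

The thresholded vector is at least as close to $\boldsymbol u$ as $\boldsymbol w_v$ is. Restricting to the union of their supports shows that the new error satisfies
$$\|\tilde{\boldsymbol w}^+\|\le2\max_{|\mathcal I|\le2s}\|(\boldsymbol u-\boldsymbol w_v)_{\mathcal I}\|.$$
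Let $p=2+2\log n$ and $D=s\log(eL/s)+p$. By **A2**, $b\ge p$, so $\|\xi-1\|_{L^p}\le C\sqrt{p/b}$. Gaussian concentration and a union bound over $\mathcal I$ show that $\max_{\mathcal I}\|(\boldsymbol\Sigma^{1/2}\boldsymbol g)_{\mathcal I}\|$ has $L^p$-norm at most $C\sqrt D$. Therefore
$$\|\tilde{\boldsymbol w}^+\|_{L^p}\le\eta\big(\|\tilde{\boldsymbol w}\|_{L^p}+\sigma\big),\qquad\eta=C_1\sqrt{D/b}.$$
For $C_0$ large, $\eta\le\sqrt\varepsilon/12$. After $J$ steps,
$$\|\tilde{\boldsymbol w}\|_{L^p}\le\eta^JA\sigma+\frac{\eta\sigma}{1-\eta}\le3\eta\sigma\le\frac{\sqrt\varepsilon\,\sigma}4. \tag{16}$$

By (15) with $n_2$ in place of $b$, the final $\boldsymbol u$ has mean squared error on $E_v$ at most
$$\big(2\mathbb E\|\tilde{\boldsymbol w}\|^2+2s\,\mathbb Ea^2\big)/n_2\le Cs\nu^2.$$
If the test in step 3 fails, the squared error is $\|\tilde{\boldsymbol w}\|^2$. Failure requires either $\|\tilde{\boldsymbol w}\|^2>\varepsilon\sigma^2/2$ or $\xi>1+\varepsilon/3$. By (16) and Markov's inequality, the first event contributes at most $(\varepsilon\sigma^2/16)\,8^{-\log n}\le\sigma^2/n$. Outside the first event, the second contributes at most $\sigma^2e^{-c\varepsilon^2n}\le\sigma^2/n$. Since $\sigma^2/n\le\nu^2$, (ii) follows. ■

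## Appendix B: Proof of Theorem 1(a)

Let $S$ be a random pattern with an arbitrary law. We prove that
$$H(S)\le\frac{1+7\varepsilon}2\,\mathbb ER(S)+2\varepsilon^{-3}Ms. \tag{17}$$
This implies (8). Indeed, let $Z$ be the sum in (8), and suppose that $Z>0$. If the law of $S$ is proportional to the terms of this sum, then $H(S)=\frac{1+7\varepsilon}2\mathbb ER(S)+\log Z$.

*Step 1: Choice of the amplitudes.* Put
$$\delta=\varepsilon^2,\qquad n_1=(1+\varepsilon)n,\qquad n'=\Big\lceil n_1\frac{1+\delta}{(1-\delta)^2}\Big\rceil.$$
Since $\varepsilon\le1/10$ and $n\ge\varepsilon^{-2}$, we have $n'-n\le\varepsilon(1+5\varepsilon)n$.

List the $ML$ positions $j=(v,m)$ in a fixed order, and define
$$B_j=\mathbb 1\{m\in S_v\},\qquad P_j=\Pr(B_j=1\mid B_{<j}),$$
$$q_j=\max\{P_j,s/L\},\qquad h_j=\log(1/q_j).$$
Give position $j$ the value
$$w_j=\sigma B_j\sqrt{2h_j/n_1}. \tag{18}$$
This value is a function of $B_{\le j}$. Since $0\le h_j\le\lambda$, **A2** gives $\|\boldsymbol w_v\|^2\le2\sigma^2s\lambda/n_1\le\delta\sigma^2$, so these vectors are admissible. By the chain rule, $\mathbb E\sum_jB_jh_j\le H(S)$. Thus
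$$\mathbb E\sum_v\|\boldsymbol w_v\|^2\le2\sigma^2H(S)/n_1. \tag{19}$$

Let $\mathcal D_i$ consist of the first $i$ samples at all sites, together with any independent randomness used by the estimator. We extend the experiment to $n'$ samples per site.

*Step 2: The pattern is almost determined by $\mathcal D_{n'}$.* Let $\boldsymbol a_j\in\mathbb R^{n'}$ be the regressor column of position $j=(v,m)$, and let $\boldsymbol d_v$ be the output vector at site $v$. Define
$$Y_j=\frac{\boldsymbol a_j^\top\big(\boldsymbol d_v-\sum_{j'<j,\ j'\text{ at }v}\boldsymbol a_{j'}w_{j'}\big)}{\sigma\sqrt{1+\delta}\,\|\boldsymbol a_j\|},$$
$$\alpha_j=\|\boldsymbol a_j\|\sqrt{\frac{2h_j}{(1+\delta)n_1}},\qquad\Lambda_j=q_j\,e^{\alpha_jY_j-\alpha_j^2/2}.$$
These are functions of $B_{<j}$ and $\mathcal D_{n'}$. Given $S$ and $\boldsymbol a_j$, the variable $Y_j$ is Gaussian with mean $B_j\alpha_j$. Its variance is at most $(\sigma^2+\|\boldsymbol w_v\|^2)/((1+\delta)\sigma^2)\le1$.

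Conditional entropy is at most the logarithmic loss of any predictor. Predicting $B_j$ with odds $\Lambda_j$ gives
$$\begin{aligned}H(B_j\mid B_{<j},\mathcal D_{n'})&\le\mathbb E\big[(1-B_j)\log(1+\Lambda_j)+B_j\log(1+\Lambda_j^{-1})\big]\\&\le\mathbb E\big[(1-B_j)\Lambda_j+B_j\Lambda_j^{-\delta}/\delta\big],\end{aligned}$$
where we used $\log(1+x)\le x^\delta/\delta$.

If $B_j=0$, then $\mathbb E[\Lambda_j\mid S]\le q_j$. If $B_j=1$, then
$$\mathbb E[\Lambda_j^{-\delta}\mid S,\boldsymbol a_j]\le\exp\big\{\delta h_j-\beta\|\boldsymbol a_j\|^2\big\},\qquad\beta=\frac{\delta(1-\delta)h_j}{(1+\delta)n_1}\le\delta.$$
Given $S$, we have $\mathbb Ee^{-\beta\|\boldsymbol a_j\|^2}=(1+2\beta)^{-n'/2}\le e^{-n'\beta(1-\beta)}$. By the choice of $n'$, this is at most $e^{-\delta h_j}$. Hence $\mathbb E[\Lambda_j^{-\delta}\mid S]\le1$ when $B_j=1$.

Since $\sum_jB_j=Ms$ and $\sum_j\mathbb Eq_j\le2Ms$, summing over $j$ gives
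$$I(S;\mathcal D_{n'})\ge H(S)-(2+1/\delta)Ms. \tag{20}$$

*Step 3: Information carried by one more sample.* Let $(\boldsymbol u_v)_v$ be any function of $\mathcal D_i$. Conditional mutual information is at most the mean divergence from any reference law that does not depend on $S$. Take independent references $\mathcal N(\boldsymbol x_{v,i+1}^\top\boldsymbol u_v,\sigma^2)$ for the new outputs. The new regressors are white and independent of $(S,\mathcal D_i)$, so
$$I(S;\mathcal D_{i+1})-I(S;\mathcal D_i)\le\frac1{2\sigma^2}\,\mathbb E\sum_v\|\boldsymbol w_v-\boldsymbol u_v\|^2.$$
For $i<n$, choose $\boldsymbol u_v=\boldsymbol 0$ and use (19). For $n\le i<n'$, choose $\boldsymbol u_v=\hat{\boldsymbol w}_v$. We obtain
$$I(S;\mathcal D_{n'})\le\frac{H(S)}{1+\varepsilon}+\frac{\varepsilon(1+5\varepsilon)}2\,\mathbb ER(S). \tag{21}$$

Combine (20) and (21), and multiply by $(1+\varepsilon)/\varepsilon$. Since $(1+\varepsilon)(1+5\varepsilon)\le1+7\varepsilon$ and $(1+\varepsilon)(2+\varepsilon^{-2})/\varepsilon\le2\varepsilon^{-3}$, this proves (17). ■

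## Appendix C: Proof of Theorem 1(b)

We regard $S$ and $E=(E_v)_v$ as sets of positions, and write $g_j=g(\zeta_j)$. If $Y$ is centered Gaussian with variance at most 1, then (5) gives
$$\mathbb Eg(Y)\le\varepsilon/2\le1/2,\qquad\mathbb E[Y^2g(Y)]\le1/2. \tag{22}$$

**Lemma 2.** Fix an order of the positions. Let each $\pi_j\in[0,1]$ be a function of the entries $\zeta_{j'}$ with $j'<j$. Set $\hat w_j=\psi_j$ if $\pi_jg_j\ge1$, and $\hat w_j=0$ otherwise. Let $\mathcal M=\{j\in S:\pi_jg_j<1\}$ be the set of missed positions, and let $\kappa=(1+\varepsilon)/(1-\varepsilon)$. Then
$$\frac n{\sigma^2}\,\mathbb E\sum_j(\hat w_j-w_j)^2\le2\kappa^2\,\mathbb E\Big[\sum_{j\in\mathcal M}\log g_j+\frac12\sum_{j\notin E}\pi_j\Big]+C_\varepsilon Ms. \tag{23}$$

*Proof:* Measure errors in units of $\nu^2$, and put $\theta_j=w_j/\nu$. There are four cases.

- A position outside $E$ costs at most $\pi_jg_j\zeta_j^2$. By Lemma 1(i), independence of the sites and (22), these costs have total mean at most $\frac12\mathbb E\sum_{j\notin E}\pi_j$.
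- A retained position in $E$ costs $(\zeta_j-\theta_j)^2$.
- A discarded position in $E\setminus S$ costs nothing.
- A missed position costs
$$\theta_j^2\le(1+\varepsilon)\zeta_j^2+(1+1/\varepsilon)(\zeta_j-\theta_j)^2,$$
and $(1+\varepsilon)\zeta_j^2=2\kappa\big(\log g_j+\log(2\varepsilon^{-3/2})\big)$.

Sum these costs, apply Lemma 1(ii), and use $n\nu^2/\sigma^2\le\kappa$. ■

For $\varepsilon\le1/10$ we have $(1+\varepsilon)\kappa^2\le1+7\varepsilon$. We use this here and in Appendix D.

Order the positions consistently with the prescribed order of the sites, and define
$$Z_j=\sum_{S'}Q(S')\prod_{j'\in S',\,j'<j}g_{j'},\qquad\pi_j=\frac1{Z_j}\sum_{S'\ni j}Q(S')\prod_{j'\in S',\,j'<j}g_{j'}.$$
Then $Z_1=1$ and $Z_{j+1}=Z_jf_j$, where $f_j=1-\pi_j+\pi_jg_j$. Keeping only the true pattern in the last sum gives $\prod_jf_j\ge Q(S)\prod_{j\in S}g_j$, that is,
$$\sum_{j\in S}\log\frac{g_j}{f_j}\le\log\frac1{Q(S)}+\sum_{j\notin S}\log f_j. \tag{24}$$
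We bound the terms as follows.

- If $j\in S$ is retained, then $g_j\ge1$, so $f_j\le g_j$.
- If $j\in\mathcal M$, then $f_j\le2$.
- If $j\in E\setminus S$, then $\log f_j\le\zeta_j^2/2$. These terms have total mean at most $CMs$ by Lemma 1(ii).
- If $j\notin E$, then $\log f_j\le\pi_j(g_j-1)$, which has conditional mean at most $-\pi_j/2$.

Taking expectations in (24), the expectation on the right-hand side of (23) is at most $\log(1/Q(S))+CMs$. This proves (9). ■

## Appendix D: Proof of the Upper Bound in Theorem 2

Fix $S\in\mathcal F_T$. Order the sites by block, then by tree, then by first visit. The input $\boldsymbol\pi$ at a site depends only on earlier sites, so Lemma 2 applies. We bound its two terms.

*Step 1: Total mass.* We show by induction along the tour that every vector $\boldsymbol p$ satisfies $\mathbb E\|\boldsymbol p\|_1\le5s$, and that every input satisfies $\mathbb E\|\boldsymbol\pi\|_1\le6s$. The initial vectors $\boldsymbol p_k=\boldsymbol 0$ satisfy this.

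First, $\|F(\boldsymbol p)\|_1\le\|\boldsymbol p\|_1+s$. Second, by Lemma 1(i) and (22), step 1 of Visit gives
$$\mathbb E\|\boldsymbol p\|_1\le2s+\tfrac12\mathbb E\|\boldsymbol\pi\|_1\le5s.$$
Third, $\boldsymbol K\boldsymbol p\le\boldsymbol\pi'$ entrywise. Since $\boldsymbol K$ is symmetric, (7) gives
$$\|\boldsymbol p^+\|_1\le\tfrac12\|\boldsymbol p\|_1+\tfrac12(\boldsymbol K\boldsymbol p)^\top(\boldsymbol p'\oslash\boldsymbol\pi')\le\tfrac12\big(\|\boldsymbol p\|_1+\|\boldsymbol p'\|_1\big).$$
This closes the induction. Therefore
$$\mathbb E\sum_j\pi_j\le6Ms. \tag{25}$$

*Step 2: Crossing one link.* For $\boldsymbol p\in(0,1]^L$, define the potential
$$U(\boldsymbol p,S_v)\triangleq\sum_{m\in S_v}\log\frac1{[\boldsymbol p]_m}\ge0.$$
Let $S_v$ and $S_{v'}$ be $e$-close through the bijection $m\mapsto m'$. Put $\omega_m=\max\{[\boldsymbol K]_{mm'},s/L\}$. By (3) and (5),
$$\sum_{m\in S_v}\log\frac2{\omega_m}\le\hat c_e\triangleq(1+\varepsilon)c_e+s\log\frac6\varepsilon.$$
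For $\boldsymbol\pi'=F(\boldsymbol p)$ we have $[\boldsymbol\pi']_{m'}\ge\omega_m[\boldsymbol p]_m$. Hence
$$U(\boldsymbol\pi',S_{v'})\le U(\boldsymbol p,S_v)+\hat c_e. \tag{26}$$

For the return step, set
$$y_m=\omega_m[\boldsymbol p]_m\,\frac{[\boldsymbol p']_{m'}}{[\boldsymbol\pi']_{m'}}\le1.$$
We claim that $[\boldsymbol p^+]_m\ge y_m/2$. If $\omega_m=[\boldsymbol K]_{mm'}$, this follows by keeping only the term of index $m'$ in the product with $\boldsymbol K$ in (7). If $\omega_m=s/L$, then $y_m\le[\boldsymbol p]_m$ because $[\boldsymbol\pi']_{m'}\ge s/L$, and (7) gives $[\boldsymbol p^+]_m\ge[\boldsymbol p]_m/2$. Taking logarithms and summing over $m\in S_v$, we obtain
$$U(\boldsymbol\pi',S_{v'})-U(\boldsymbol p',S_{v'})\le U(\boldsymbol p,S_v)-U(\boldsymbol p^+,S_v)+\hat c_e. \tag{27}$$

*Step 3: Missed energy.* Consider a call of Visit at site $v$, with input $\boldsymbol\pi$ and output $\boldsymbol p^{\rm out}$. Let $\mathcal M_v$ be the set of positions missed during this call, including its recursive calls. We claim that
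$$\sum_{j\in\mathcal M_v}\log g_j\le U(\boldsymbol\pi,S_v)-U(\boldsymbol p^{\rm out},S_v)+\sum_{e\text{ in the subtree of }v}\hat c_e. \tag{28}$$
In step 1 of Visit, the potential of a missed tap decreases by exactly $\log g_j$. The potential of a retained tap falls to zero, so its decrease is nonnegative. For each child, apply (28) inductively and then (27). The potentials at $v$ telescope, which proves (28).

Now sum (28) over the blocks at a root $k$. The first input has potential $s\lambda$. By (26), each later input potential exceeds the preceding output potential by at most $\hat c_{(0,k)}$. The last output potential is nonnegative. Summing over the roots, and noting that $\mathcal T$ has $N$ links, we get
$$\sum_{j\in\mathcal M}\log g_j\le T\sum_{e\in\mathcal T}\hat c_e+W_0=(1+\varepsilon)TW+W_0+Ms\log\frac6\varepsilon. \tag{29}$$
This holds for every realization of the data. Substituting (25) and (29) into (23) proves (13). ■

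## Appendix E: Proof of the Lower Bound in Theorem 2

By Corollary 1, it is enough to show that
$$\log|\mathcal F_T|\ge T\,(W-Ns\log4). \tag{30}$$

Let $B=\lfloor\log_2(L/s)\rfloor$. At each site, place the $i$-th tap at $(i-1)2^B+1+o_i$, where the offset $o_i$ is an integer with $B$ binary digits. The $s$ taps then lie in disjoint windows. For each link $e$ of $\mathcal G^+$, define
$$\beta_e^{(i)}=\begin{cases}B,&i\le\rho_e,\\ \min\{B,\lfloor\log_2(\Delta_e+1)\rfloor\},&i>\rho_e.\end{cases}$$

For $0\le b<B$, let $\mathcal G_b^{(i)}$ be the spanning subgraph of $\mathcal G^+$ formed by the links with $\beta_e^{(i)}\le b$. In each block, choose the digit of weight $2^b$ of $o_i$ as follows. It is zero on the component of $\mathcal G_b^{(i)}$ that contains vertex $0$. On each other component it takes an arbitrary common value.

Across a link $e$, whether a network link or a memory link, all digits with $b\ge\beta_e^{(i)}$ then agree. For $i>\rho_e$, the two offsets differ by at most $2^{\beta_e^{(i)}}-1\le\Delta_e$. Every choice of digits therefore gives a pattern in $\mathcal F_T$, and distinct choices give distinct patterns.

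By **A3**, each cost $\beta_e^{(i)}$ is nondecreasing along the ranking. Kruskal's tree $\mathcal T$ thus contains a spanning tree of every component of $\mathcal G_b^{(i)}$. The number of components not containing $0$ is then the number of links of $\mathcal T$ with $\beta_e^{(i)}>b$. Summing over $b$ and $i$, the number of free digits per block is
$$\sum_{e\in\mathcal T}\sum_{i=1}^s\beta_e^{(i)}.$$

Finally, $\lambda<(B+1)\log2$ and $\log(2\Delta+1)<(\lfloor\log_2(\Delta+1)\rfloor+2)\log2$. Hence
$$c_e\le\Big(\sum_{i=1}^s\beta_e^{(i)}+2s\Big)\log2.$$
Summing over the $N$ links of $\mathcal T$ proves (30), and with it (12). ■

## References

[1] D. Jin, J. Chen, C. Richard, and J. Chen, "Online proximal learning over jointly sparse multitask networks with $\ell_{\infty,1}$ regularization," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[2] A. H. Sayed, "Adaptive networks," *Proc. IEEE*, vol. 102, no. 4, 2014.

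[3] J. Chen, C. Richard, and A. H. Sayed, "Multitask diffusion adaptation over networks," *IEEE Trans. Signal Process.*, vol. 62, no. 16, 2014.

[4] R. Nassif, C. Richard, A. Ferrari, and A. H. Sayed, "Proximal multitask learning over networks with sparsity-inducing coregularization," *IEEE Trans. Signal Process.*, vol. 64, no. 23, 2016.

[5] C. Li, S. Huang, Y. Liu, and Z. Zhang, "Distributed jointly sparse multitask learning over networks," *IEEE Trans. Cybern.*, vol. 48, no. 1, 2018.

[6] S. M. Fosson, J. Matamoros, C. Antón-Haro, and E. Magli, "Distributed recovery of jointly sparse signals under communication constraints," *IEEE Trans. Signal Process.*, vol. 64, no. 13, 2016.

[7] J. Wang, M. Kolar, and N. Srebro, "Distributed multitask learning," arXiv:1510.00633, 2015.

[8] M. Masood, L. H. Afify, and T. Y. Al-Naffouri, "Efficient coordinated recovery of sparse channels in massive MIMO," *IEEE Trans. Signal Process.*, vol. 63, no. 1, 2015.

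[9] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, vol. 58, no. 9, 2010.

[10] J. Ziniel and P. Schniter, "Dynamic compressive sensing of time-varying signals via approximate message passing," *IEEE Trans. Signal Process.*, vol. 61, no. 21, 2013.

[11] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, "Maximum entropy and the nearly black object," *J. Roy. Statist. Soc. B*, vol. 54, no. 1, 1992.

[12] W. Su and E. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Ann. Statist.*, vol. 44, no. 3, 2016.

[13] L. Birgé and P. Massart, "Gaussian model selection," *J. Eur. Math. Soc.*, vol. 3, 2001.

[14] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, 2006.

[15] J. Huang, T. Zhang, and D. Metaxas, "Learning with structured sparsity," *J. Mach. Learn. Res.*, vol. 12, 2011.

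[16] K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov, "Oracle inequalities and optimal inference under group sparsity," *Ann. Statist.*, vol. 39, no. 4, 2011.

[17] T. T. Cai, A. R. Zhang, and Y. Zhou, "Sparse group lasso: Optimal sample complexity, convergence rate, and statistical inference," *IEEE Trans. Inf. Theory*, vol. 68, no. 9, 2022.

[18] X. Li and Z. Li, "Multitask regression with pairwise fusion," arXiv:2609.27280, 2026.

[19] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. Conf. Learning Theory*, 2019.

[20] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$," *IEEE Trans. Inf. Theory*, vol. 60, no. 2, 2014.

[21] R. P. S. Mahler, "Multitarget Bayes filtering via first-order multitarget moments," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 39, no. 4, 2003.

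[22] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[23] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, no. 3, 2009.

[24] A. Javanmard and A. Montanari, "Confidence intervals and hypothesis testing for high-dimensional regression," *J. Mach. Learn. Res.*, vol. 15, 2014.
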